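\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\fs}{f_{\mathrm{SNSM}}}
\newcommand{\fsn}{f_{\mathrm{SN}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Identifiability via a sign argument for two-component mixture models with a skew-normal scale mixture alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oh and McLachlan model gene-level $z$-scores by mixing a standard normal null with a skew-normal scale mixture whose scale distribution is unspecified. Their main theorem states that this model is identifiable under a linear independence assumption. We give a short real-variable proof. The cosine transform of the alternative about its location is positive, which determines the location and then the scale distribution. The mass to the left of the location determines the skewness. A second short argument proves the independence property that is needed, so the theorem holds without that assumption. Strong consistency of the maximum likelihood estimator follows.
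\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Identifiability, Laplace transform, Semiparametric mixture models, Skew-normal distribution}

\section{Introduction}

A differential expression study yields one $z$-score for each of thousands of genes. The empirical Bayes approach of \citet{efron} and \citet{mclachlan} regards these scores as a sample from a mixture of a null and an alternative distribution, and ranks genes by their posterior probability of being null. That probability can be estimated only if the mixture determines its two components.

\citet{oh} proposed a semiparametric skew-normal scale mixture (SNSM) as the alternative. Their Theorem~1 asserts that the resulting model is identifiable, and their Theorem~2 deduces consistency of the maximum likelihood estimator (MLE). Their identifiability proof, the only one known to us, obtains the null proportion from a linear independence assumption. It then analyzes the SNSM characteristic function, which involves the error function at imaginary arguments.

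We replace that analysis by two elementary observations. A cosine changes sign when shifted by half a period, and the probability of falling below the location decreases with the skewness. The first observation also justifies a step that the original proof only asserts. Separately, we show that the independence assumption can be removed.

Section~2 describes earlier work and the classical facts we use. Section~3 states the results and compares the two proofs, and Section~4 concludes. The appendices contain complete proofs.

\section{Literature Review}

\subsection{Two-Component Mixture Model}

A mixture with one known component is identifiable only if the other component is restricted. \citet{bordes} studied the restriction to symmetric laws. \citet{jain} treated a single unknown skew-normal component through limits of ratios of characteristic and moment generating functions. For a standard normal null, their condition is $\sigma^2\ne1+\lambda^2$ in the notation below. \citet{ghosal} studied identifiability of the null proportion when the alternative is a continuous mixture of skew-normal laws. Theirs is the closest antecedent of Lemma~\ref{lem}; we rely on its description in \citet{jain} and have not compared its hypotheses with ours.

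Identifiability of normal location-scale mixtures is studied by \citet{ritov} for bounded locations and by \citet{nguyen} for compactly supported mixing measures. The present model lies outside those settings, since the usual representation of a skew-normal law as a normal mixture has unbounded locations.

\subsection{Semiparametric Skew-Normal Scale Mixture Distribution}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The skew-normal density \citep{azzalini} and its scale mixture \citep{branco} are
\begin{align*}
\fsn(z;\mu,\lambda,\sigma)&=\frac2\sigma\,\phi\Big(\frac{z-\mu}{\sigma}\Big)\Phi\Big(\lambda\frac{z-\mu}{\sigma}\Big),\\
\fs(z;\mu,\lambda,G)&=\int \fsn(z;\mu,\lambda,\sigma)\,dG(\sigma),
\end{align*}
where $G$ is any probability measure on $(0,\infty)$. Thus $\fs$ is the density of $\mu+\sigma Y$, where $\sigma\sim G$ and $Y$ is independent of $\sigma$ with density $2\phi(y)\Phi(\lambda y)$. Since $2\phi(y)\le1$ and $2|y|\phi(y)\le1$,
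\begin{equation}\label{bound}
\fsn(z;\mu,\lambda,\sigma)\le\min\{1/\sigma,\ 1/|z-\mu|\}.
\end{equation}

We use three classical facts. First, because $\Phi(y)+\Phi(-y)=1$, the even part of $2\phi(y)\Phi(\lambda y)$ is $\phi(y)$. Hence even functions of $Y$ have the same expectation as under normality \citep{azzalini}, and in particular
\begin{equation}\label{even}
\E\cos(tY)=e^{-t^2/2}.
\end{equation}

Second, the Laplace transform is injective: two measures on $[0,\infty)$ coincide if their transforms are finite and equal on $(0,\infty)$ \citep[Section~XIII.1]{feller}. By continuity, equality almost everywhere is enough.

Third, the double exponential density is a normal scale mixture \citep{andrews}. We need this only for Lemma~\ref{lem}, in the form
\begin{equation}\label{exp}
e^{-y}=\E\exp\{-y^2/(2V^2)\},\qquad y\ge0,\quad V\sim\mathcal N(0,1).
\end{equation}
To check it, write the right side as $I(y)=2\int_0^\infty\phi(v)e^{-y^2/(2v^2)}dv$. Differentiating and substituting $v\mapsto y/v$ gives $I'=-I$ for $y>0$, and $I(0+)=1$.

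\section{Proposed Method}

\subsection{Model Setup}

The model of \citet{oh} has parameter $\theta=(\pi,\mu,\lambda,G)$ and density
\begin{equation}\label{model}
f_\theta(z)=\pi\phi(z)+(1-\pi)\fs(z;\mu,\lambda,G),
\end{equation}
with $0<\pi<1$, $\mu>0$ and $\lambda\ge0$. Their arguments use the following conditions.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(A1)] Whenever $a_0\phi+\sum_{j=1}^k a_jf_j=0$ almost everywhere, with real $a_j$ and SNSM densities $f_j$ having $\mu_j>0$ and $\lambda_j\ge0$, one has $a_0=0$.
\item[(A2)] $G([\ell,\infty))=1$ for a fixed $\ell>0$.
\item[(A3)] $\int\log\sigma\,dG(\sigma)<\infty$.
\end{enumerate}

The printed version of (A1) also requires $a_1=\dots=a_k=0$. That cannot hold for unrestricted $G$, because $\fs$ is affine in $G$. We have stated the part that the original proof uses. This part is always true, even on a half-line.

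\begin{lemma}\label{lem}
Let $f_1,\dots,f_k$ be SNSM densities with $\mu_j,\lambda_j\ge0$ and $\mu_j+\lambda_j>0$. If $a_0\phi+\sum_{j=1}^k a_jf_j=0$ almost everywhere on $(-\infty,0)$, then $a_0=0$.
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

The next statement contains Theorem~1 of \citet{oh}. It assumes none of (A1)--(A3).

\begin{theorem}\label{thm1}
Let $\pi,\tilde\pi\in[0,1)$, let $(\mu,\lambda)$ and $(\tilde\mu,\tilde\lambda)$ lie in $[0,\infty)^2\setminus\{(0,0)\}$, and let $G,\tilde G$ be arbitrary probability measures on $(0,\infty)$. If
\[
\pi\phi+(1-\pi)\fs(\cdot\,;\mu,\lambda,G)=\tilde\pi\phi+(1-\tilde\pi)\fs(\cdot\,;\tilde\mu,\tilde\lambda,\tilde G)
\]
almost everywhere, then $(\pi,\mu,\lambda,G)=(\tilde\pi,\tilde\mu,\tilde\lambda,\tilde G)$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
The point $\mu=\lambda=0$ has to be excluded. There, an atom of $G$ at $\sigma=1$ can be transferred to the null component.
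\end{remark}

\begin{remark}\label{sides}
An alternative with $\mu>0$ and $\lambda\ge0$ has a positive density and puts mass at most $1/2$ below $\mu$. Hence $f_\theta$ puts mass less than $1/2$ on $(-\infty,0)$. By reflection, this mass exceeds $1/2$ when $\mu<0$ and $\lambda\le0$. So the density determines the sign of $\mu$, and Theorem~\ref{thm1} also identifies the two-sided model in Remark~2 of \citet{oh}.
\end{remark}

For consistency, let $\Theta$ be the set of parameters with $0<\pi<1$, $\mu>0$, $\lambda\ge0$ and $G$ satisfying (A2). We give $G$ the topology of weak convergence and write $L_N(\theta)=\sum_{i=1}^N\log f_\theta(Z_i)$.

\begin{theorem}\label{thm2}
Let $Z_1,Z_2,\dots$ be independent with density $f_{\theta_0}$, where $\theta_0\in\Theta$ satisfies \textup{(A3)}. If $\hat\theta_N\in\Theta$ and $L_N(\hat\theta_N)\ge L_N(\theta_0)-1$, then $\hat\theta_N\to\theta_0$ almost surely.
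\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

This covers the MLE whenever it exists, and near-maximizers otherwise. By dominated convergence it also gives $\int_0^\infty|\hat G_N(\sigma)-G_0(\sigma)|e^{-\sigma}d\sigma\to0$, which is the distance used in Theorem~2 of \citet{oh}.

\subsection{Comparison with the Original Proof}

If (A1) is granted, as in the original theorem, then Appendix~B is the whole proof and Appendix~A is not needed. The two arguments treat the parameters of the alternative as follows.
\begin{itemize}
\item \emph{Location.} \citet{oh} divide two characteristic functions near the origin and conclude that two SNSM laws with location zero are translates of each other. They rule out a nonzero translation by appeal to the parameterization, but this is the very property to be shown. We prove it by evaluating a cosine at one frequency.
\item \emph{Scale distribution.} Both proofs use uniqueness of the Laplace transform, and we take this step from theirs. We reach the transform directly from \eqref{even}, without the formula for the skew-normal characteristic function.
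\item \emph{Skewness.} They compare mixtures of imaginary error functions. We use one probability that does not depend on $G$.
\end{itemize}

\section{Discussion}

Each parameter of \eqref{model} corresponds to a simple feature of the density. On the negative half-line, the density is a mixture of centered Gaussian curves, and the null component supplies the only atom of the mixing measure. Once the null is removed, $\mu$ is the only point about which the cosine transform is everywhere positive. That transform gives $G$, and the mass below $\mu$ gives $\lambda$. No tails are compared, which is why Theorem~\ref{thm1} needs no moment or support condition on $G$.

Our claim of simplification concerns Theorem~\ref{thm1}. Theorem~\ref{thm2} follows by the standard method of \citet{wald} and \citet{kiefer}. We write it out because that method also requires the true density to be distinguished from those on the boundary of the parameter space.

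\section*{Appendix A: Proof of Lemma \ref{lem}}

Let $\mu,\lambda\ge0$ with $\mu+\lambda>0$, and let $x>0$. Since $\Phi(-y)=\int_0^\infty\phi(u+y)\,du$,
\[
\fs(-x;\mu,\lambda,G)=\int\!\!\int_0^\infty\frac2\sigma\,\phi\Big(\frac{x+\mu}{\sigma}\Big)\phi\Big(u+\lambda\frac{x+\mu}{\sigma}\Big)\,du\,dG(\sigma),
\]
and this is finite by \eqref{bound}. The integrand equals $c\,e^{-\alpha x^2/2-\beta x}$, where $c=c(u,\sigma)$ is its value at $x=0$, $\alpha=(1+\lambda^2)/\sigma^2$, and $\beta=\alpha\mu+\lambda u/\sigma>0$. Applying \eqref{exp} to $e^{-\beta x}$ and using Tonelli's theorem, we get
\[
\fs(-x;\mu,\lambda,G)=\int e^{-wx^2/2}\,d\nu(w),\qquad
\nu(B)=\int\!\!\int_0^\infty c\,\Pr\Big(\alpha+\frac{\beta^2}{V^2}\in B\Big)\,du\,dG(\sigma).
\]
Because $\beta>0$, the measure $\nu$ has no atoms.

As functions of $s=x^2/2$, therefore, each $f_j(-x)$ is the Laplace transform of an atomless measure, while $\phi(-x)=\phi(0)e^{-s}$ is the transform of an atom at $1$. In the assumed relation, move the terms with negative coefficients to the other side. The two sides are then transforms of the same measure, and comparing masses at $1$ gives $a_0=0$. \qed

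\section*{Appendix B: Proof of Theorem \ref{thm1}}

By Lemma~\ref{lem}, $\pi=\tilde\pi$. As $\pi<1$, the two SNSM densities agree almost everywhere. Let $X$ have this common density. By \eqref{even}, for every real $t$,
\begin{equation}\label{cos}
\E\cos\{t(X-\mu)\}=\int e^{-\sigma^2t^2/2}\,dG(\sigma)>0,
\end{equation}
and the same holds with $(\tilde\mu,\tilde G)$ in place of $(\mu,G)$.

If $\mu\ne\tilde\mu$, choose $t$ so that $t(\mu-\tilde\mu)$ is half a period of the cosine. Then $\cos\{t(X-\tilde\mu)\}=-\cos\{t(X-\mu)\}$, so the two expectations cannot both be positive. Hence $\mu=\tilde\mu$.

Now \eqref{cos} shows that $\sigma^2$ has the same Laplace transform under $G$ and $\tilde G$, so $G=\tilde G$. Finally,
\[
\Pr(X\le\mu)=\int_{-\infty}^0 2\phi(y)\Phi(\lambda y)\,dy
\]
is strictly decreasing in $\lambda$, so $\lambda=\tilde\lambda$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm2}}

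Write $g=f_{\theta_0}$, which is positive everywhere, and let $Z$ have density $g$.

\paragraph{Compactification.}
Let $\bar\Theta$ be the compact metrizable space in which $\pi\in[0,1]$, $\mu,\lambda\in[0,\infty]$, and $G$ is a probability measure on $[\ell,\infty]$. Set $\fsn=0$ if $\mu=\infty$ or $\sigma=\infty$, and read $\Phi(\lambda y)$ as the indicator of $y>0$ if $\lambda=\infty$. For $\theta\in\bar\Theta$ we have $\int f_\theta\le1$ and, by \eqref{bound}, $f_\theta\le C:=\max(1,1/\ell)$.

For fixed $z$, the extended kernel is jointly continuous in $(\mu,\lambda,\sigma)$ wherever $\mu\ne z$; at infinite $\mu$ or $\sigma$ this follows from \eqref{bound}. Since $[\ell,\infty]$ is compact, $\theta\mapsto f_\theta(z)$ is continuous wherever $\mu\ne z$. Each $f_\theta$ is lower semicontinuous in $z$ by Fatou's lemma, so the suprema below are measurable.

\paragraph{Identifiability on the boundary.}
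Suppose that $\theta\in\bar\Theta$ and $f_\theta=g$ almost everywhere. By Remark~\ref{sides}, $g$ is not symmetric about $0$, so $\pi<1$ and $(\mu,\lambda)\ne(0,0)$. Since $\int f_\theta=1$, we also have $\mu<\infty$ and $G(\{\infty\})=0$. If $\lambda=\infty$, then $g=\pi\phi$ almost everywhere on $(-\infty,0)$. Lemma~\ref{lem} would give $\pi=\pi_0$, so the true alternative density would vanish there, which is false. Thus $\lambda<\infty$, and Theorem~\ref{thm1} gives $\theta=\theta_0$.

\paragraph{Integrability.}
The inequality $1+|\mu+\sigma Y|\le(1+\mu)(1+\sigma)(1+|Y|)$ and (A3) give $\E\log(1+|Z|)<\infty$. For the density $q(z)=\frac12(1+|z|)^{-2}$,
\[
0\le\log(C/g)\le\log(C/q)+q/g,
\]
and $\E\{q(Z)/g(Z)\}=1$. So $\log(C/g)$ is an integrable upper bound for all the functions $\log(f_\theta/g)$.

\paragraph{Conclusion.}
Fix $\theta\in\bar\Theta\setminus\{\theta_0\}$. The inequality $\log r\le r-1$ is strict unless $r=1$, and $f_\theta\ne g$ on a set of positive measure. Hence $\E\log\{f_\theta(Z)/g(Z)\}\in[-\infty,0)$. For an open ball $U$ about $\theta$, put
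\[
m_U(z)=\sup_{\theta'\in U}\log\{f_{\theta'}(z)/g(z)\}.
\]
As $U$ shrinks to $\theta$, $m_U(z)$ decreases to $\log\{f_\theta(z)/g(z)\}$ for every $z\ne\mu$. By monotone convergence, some $U$ has $\E m_U(Z)<0$.

The complement $K$ of any open neighborhood of $\theta_0$ is compact, so finitely many such balls $U_1,\dots,U_k$ cover it. By the strong law of large numbers, almost surely
\[
\limsup_{N\to\infty}\ \sup_{\theta\in K}\frac{L_N(\theta)-L_N(\theta_0)}{N}\le\max_{j\le k}\E m_{U_j}(Z)<0.
\]
Therefore $\hat\theta_N\notin K$ for all large $N$. Applying this to a countable base of neighborhoods of $\theta_0$ proves the theorem. \qed

\end{document}
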